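# SHARP COVERAGE EXPONENTS FOR LYAPUNOV-BASED CONTROL FROM UNIFORM SPHERICAL RESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koochakzadeh & Makin (2026) replace an expert by a learned control-Lyapunov quadratic program. Their episode budget for risk $\epsilon$ is proportional to $1/(\nu\epsilon)$, where $\nu$ is encounter coverage. We determine how far the coverage factor can be improved when resets are uniform on the unit sphere of $\mathbb R^n$, warnings have dimension-free sensitivity to the reset, and some candidate fits with a margin $\gamma$. Write $\nu=\sin^n\varphi$, and let $\Lambda$ bound the sensitivity of logged warnings. For classes of subexponential metric entropy,
$$\big(\sin\min\{\pi/2,\ \varphi+\gamma/\Lambda\}\big)^{-n}\,e^{o(n)}$$
episodes give exponentially small risk. If $\varphi+\gamma/\Lambda>\pi/2$ and the entropy is $o(n)$, one episode suffices. If $\varphi+\gamma/\Lambda<\pi/2$ and $\Lambda\varphi$ is at least the decrease margin, no learner restricted to the prescribed class has a better worst-case exponent, even with complete trajectories.

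Exponential cost also arises on linear plants. Take a bounded, traceless drift matrix $A$, full actuation and a radially contracting expert, and suppose $\max_{t\le T}\|e^{tA}\|_F/\sqrt n\to M>1$. Then $M^n$ is the exponential threshold at which zero warning loss implies small risk for all bounded linear classes. When open-loop growth exceeds the decrease margin, the minimum-norm learner itself fails with exponentially many episodes, although $n$ episodes identify $A$. In contrast, with complete logs, a valid expert certificate and dimension-free Lipschitz constants, imitation needs only polynomially many episodes and no coverage.

## 1 INTRODUCTION

A controller learned from demonstrations need not follow the demonstrated trajectories. Koochakzadeh & Makin (2026), henceforth KM, handle this shift with a scalar warning. Any failure of certificate decrease raises the warning, and the warning can be evaluated on expert records. A coverage coefficient $\nu$ compares warnings in deployment with warnings in the logs. For $K$ certificates and $p$ affine predictor coefficients, $2[p+\log(K/\delta)]/(\nu\epsilon)$ episodes certify risk $\epsilon$ with confidence $1-\delta$, provided some candidate fits.

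KM match the order $p/(\nu N)$ in expected risk with a family built from rare informative episodes. This leaves two questions. Is inverse coverage the right cost when resets explore all directions equally? How large is that cost on an ordinary plant?

We answer both for uniform resets on a high-dimensional sphere. Suppose warnings are Lipschitz in the reset. The set on which a candidate raises a warning is then surrounded by a much larger set on which it nearly does. Fitting below the warning threshold lets the learner use this larger set. Isoperimetry gives its smallest possible measure, and a control example attains that measure at exponential scale.

The second answer is less favorable. A quadratic warning is nearly constant over random directions, so a moderate batch reveals little to the warning loss beyond the trace of the model error. The replacement controller then lets an unstable linear flow move the state into directions that the batch missed. We compute the resulting exponent from the drift matrix.

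## 2 RELATED WORK

**Certified replacement control.** Boffi et al. (2021) bound the probability that a learned certificate fails on a new trajectory of the same system. KM extend this question to a synthesized controller, and we use their model and detection lemma. They also introduce the training margin used below, but their confidence term does not improve with it. Their Proposition 17 gives two plants that complete expert trajectories cannot distinguish. Our lower bound adapts that two-plant idea to full-support resets and a prescribed positive coverage.

**Margins and isoperimetry.** Scenario theory bounds violation probability through the number of decision variables (Campi & Garatti, 2008) or through a margin (Lauer, 2023). Bubeck & Sellke (2021) combine concentration with a union bound to gain a factor of the dimension for Lipschitz classes. Our upper bound uses this idea, together with the enlargement of exponentially rare sets familiar from Ahlswede et al. (1976). The new element is the resulting dependence on coverage and its attainment by a control problem.

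**Exponential thresholds and imitation.** Relative entropy determines the sample size of importance sampling (Chatterjee & Diaconis, 2018). A similar threshold governs random convex hulls (Dyer et al., 1992). Our linear result uses the same change-of-measure principle. Simchowitz et al. (2025) prove that imitation errors can compound exponentially in the horizon, whereas we fix the horizon and vary the dimension. Our imitation bound applies the low-degree method (Linial et al., 1993; Klivans et al., 2008) to whole trajectories.

**Contributions.** For uniform spherical resets, we prove:

- (i) a bound that improves exponentially on inverse coverage when that coverage is exponentially small, under bounded sensitivity and a training margin (Theorem 1);
- (ii) a matching exponent for learners restricted to the prescribed class, in the parameter range of Theorem 2;
- (iii) the exact threshold for zero-loss guarantees on fully actuated traceless linear plants with a radial expert, and an exponential lower bound for KM's algorithm under a growth condition (Theorem 3);
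- (iv) a polynomial imitation bound, under dimension-free regularity and complete logs, which shows that the restrictions on the learner are necessary (Theorem 4).

## 3 LEARNING FRAMEWORK

**Data and objective.** The plant is $\dot x=f_\star(x)+g(x)u$ on $\mathbb R^n$, $n\ge3$, with $g$ known. Resets $\xi_1,\dots,\xi_N$ are independent draws from the uniform law $\sigma$ on the unit sphere. An expert $u_E$ generates trajectories $x^E_t(\xi_i)$ of the field $F_E=f_\star+gu_E$. Exact values of $(x,u,\dot x)$ are recorded at a fixed nonempty set of times $\mathcal T\subseteq[0,T]$. Logs are *complete* if $\mathcal T=[0,T]$.

A candidate $h=(V,F)$ consists of a certificate and a drift predictor. It determines a feedback $u_h$ with trajectories $x_t^h(\xi)$. For a decay rate $\lambda>0$, set
$$R_h=\nabla V^\top(f_\star+gu_h)+\lambda V,\qquad \operatorname{err}(h)=\sigma\{\xi:\ R_h(x_t^h(\xi))>0\text{ for some }t\in[0,T]\}.\tag{1}$$

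**Feedback synthesis.** Write $r=\|x\|$ and $z=x/r$. Following KM and Ames et al. (2014), $u_h(0)=0$, and elsewhere $u_h(x)$ solves the quadratic program (QP)
$$\min_{u,\ \zeta\ge0}\ \frac{\|u\|^2}{2r^2}+\frac{\rho\zeta^2}{2}\quad\text{s.t.}\quad \frac{\nabla V^\top(F+gu)+\lambda V}{r^2}+m\le\zeta,\qquad |u_j|\le\min\{U_j,C_jr\}.\tag{2}$$
Here $m>0$ is the decrease margin. The next assumption collects KM's Assumptions 1–3.

**Assumption 1** (Replacement model). On an open ball $\Omega=B_R$ with $R>1$, the fields $f_\star$ and $F_E$ are Lipschitz and vanish at zero, and $g$ is bounded and Lipschitz. The expert obeys the caps in (2). Certificates have Lipschitz Hessians and lie between fixed positive multiples of $r^2$. Predictors vanish at zero and have bounded, Lipschitz derivatives. With $C=\|(C_j)_j\|$, the design satisfies $C/\sqrt\rho<m$. Expert and candidate trajectories stay in $\Omega$ through time $T$.

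**Warnings and coverage.** Define
$$q_E=\frac{\nabla V^\top F_E+\lambda V}{r^2},\qquad d_h=\frac{\nabla V^\top(f_\star-F)}{r^2},\qquad s_h=[q_E+m]_++[d_h]_+ .$$
Under Assumption 1, Lemma 3 of KM states that
$$R_h(x)>0\ \Longrightarrow\ s_h(x)>\theta:=m-\frac{C^2}{4\rho m}>\frac{3m}4.\tag{3}$$

Fix thresholds $0<a<b<3m/4$. Let $\psi_{\rm lo}(s)=\operatorname{clip}(\frac{s-a}{b-a},0,1)^2$ and $\psi_{\rm hi}(s)=\operatorname{clip}(\frac{s-b}{\theta-b},0,1)^2$. The largest logged and deployed warnings are
$$G_h(\xi)=\sup_{t\in\mathcal T}s_h(x_t^E(\xi)),\qquad G'_h(\xi)=\sup_{t\in[0,T]}s_h(x_t^h(\xi)).$$
The source loss is $L_h=\mathbb E\,\psi_{\rm lo}(G_h)$.

**Assumption 2** (Encounter coverage). For some $\nu\in(0,1]$, every candidate satisfies $\mathbb E\,\psi_{\rm hi}(G'_h)\le L_h/\nu$.

**Assumption 3** (Sensitivity). For every candidate, $G_h$ is $\Lambda$-Lipschitz and $G_h'$ is $\Lambda'$-Lipschitz in geodesic distance.

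Assumption 3 is our addition. If the closed-loop fields are $L$-Lipschitz, and the warnings are $L$-Lipschitz on the visited states, Grönwall's inequality gives $\Lambda,\Lambda'\le Le^{LT}$. Incremental stability is not required.

**Fitting with a margin.** Choose an onset $a_0\in[0,a)$ and put $\gamma=a-a_0$. A candidate *fits* if $G_h(\xi_i)\le a_0$ for all $i$. A *comparator* is a candidate with $G_h\le a_0$ on the whole sphere.

KM's Algorithm 1 minimizes a common slack in the fitting inequalities, and then the Euclidean norm of the predictor coefficients. It returns a fitting candidate whenever its class contains a comparator.

Let $\mathcal N(\kappa)$ be the least number of sets covering $\{G_h\}$ such that any two members of a set differ by less than $\kappa$ in supremum norm. For $K$ certificates and coefficients $W\in\mathbb R^p$ with $\|W\|\le R_F$, we have $\mathcal N(\kappa)\le K(1+4L_WR_F/\kappa)^p$ if $G_h$ is $L_W$-Lipschitz in $W$.

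In asymptotic statements, $\lambda,m,T,a_0,a,b$ are fixed. The symbol $c$ denotes positive constants independent of $n$ and $N$.

## 4 GENERALIZATION GUARANTEES AND THEIR LIMITS

We first bound the sample size that suffices for every fitting candidate, and then show that its exponent cannot be lowered.

**Theorem 1** (Coverage with a margin). *Under Assumptions 1–3, fix $\delta\in(0,1)$ and $\kappa\in(0,\gamma)$. Set*
$$H=\log\frac{\mathcal N(\kappa)}\delta,\qquad \omega_\kappa=\arcsin\big((\nu/4)^{1/(n-1)}\big)+\frac{\gamma-\kappa}{\Lambda}.$$
*Suppose that either*
$$N\ge\frac{4nH}{\sin^{n-1}(\min\{\omega_\kappa,\pi/2\})},\qquad\text{or}\qquad \omega_\kappa>\frac\pi2\ \text{ and }\ N\ge\frac{2H}{(n-1)(\omega_\kappa-\pi/2)^2}.\tag{4}$$
*Then, with probability at least $1-\delta$, every fitting candidate satisfies*
$$\operatorname{err}(h)\le\exp\Big(-\frac{(n-1)(\theta-b)^2}{8\Lambda'^2}\Big).\tag{5}$$

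The proof is in Appendix B. It allows nonconvex classes and any number of records per episode. For target risks above the level (5), the budget has no factor $1/\epsilon$.

Now fix $\Lambda,\Lambda',\delta$ and let $\nu^{1/n}\to\sin\varphi$ with $\varphi\in(0,\pi/2]$. Suppose $\log\mathcal N(\kappa)=e^{o(n)}$ for each $\kappa$. Letting $\kappa\to0$ slowly shows that $e^{n\alpha+o(n)}$ episodes suffice, where
$$\alpha=-\log\sin\min\{\pi/2,\ \varphi+\gamma/\Lambda\}.\tag{6}$$
Inverse coverage has exponent $-\log\sin\varphi$. The margin therefore adds $\gamma/\Lambda$ to the angle.

If $\varphi+\gamma/\Lambda>\pi/2$, the second condition in (4) applies for small $\kappa$. The budget is then $O(1+H/n)$, and it is one episode when $H=o(n)$. For $\gamma/\Lambda<\pi/2$, this transition occurs at the exponentially small coverage $\cos^n(\gamma/\Lambda)$.

**A matching lower bound.** Below the transition, the exponent is optimal.

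**Theorem 2** (Optimal exponent). *Fix $\varphi,\Lambda>0$ with $\Lambda\varphi\ge m$ and $\omega:=\varphi+\gamma/\Lambda<\pi/2$. Fix $\omega'\in(\omega,\pi/2)$. There are constants $\Lambda',c>0$ such that the following holds for all large $n$.*

*There are two plants, each with an expert, that share $g=I$, the certificate $V=r^2/2$, the QP and a class of two predictors. Each satisfies Assumptions 1–3 with constants $\Lambda,\Lambda'$ and $\nu=\sin^n\varphi$. Each has a comparator of zero risk. For every randomized learner that observes $N$ complete episodes and returns a candidate in the class, at least one plant has*
$$\mathbb P\{\operatorname{err}(\widehat h)\ge1-e^{-cn}\}\ \ge\ \tfrac12\big(1-N\sin^{n-1}\omega'\big).\tag{7}$$

Any risk tolerance below one, at failure probability $\delta<1/2$, thus requires $N\ge(1-2\delta)\sin^{-(n-1)}\omega'$ for large $n$. Since $\omega'$ can approach $\omega$, this matches (6).

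In the construction, a tangential drift carries almost every deployed trajectory through two small caps. The expert cancels this drift, so its records reach those caps only through rare resets. Appendix C gives the proof.

**Linear plants.** The exponential regime needs no hidden nonlinearity. Put $\mu=m+\lambda/2$ and consider
$$\dot x=Ax+u,\qquad u_E=-(A+\mu I)x,\qquad V=r^2/2,\qquad F_W(x)=Wx.\tag{8}$$
The expert contracts along rays, and $V$ certifies it everywhere with margin $m$. We take $R>e^{\|A\|T}$ and caps large enough to be inactive for the expert and the predictor class, as specified in Lemma 2. Write $G_W$ and $\operatorname{err}(W)$ for the quantities attached to $(V,F_W)$.

**Theorem 3** (Linear threshold). *In (8), let $A=A_n$ satisfy $\operatorname{tr}A=0$ and $\|A\|\le L$. Suppose that*
$$M_n:=\max_{0\le t\le T}\frac{\|e^{tA}\|_F}{\sqrt n}\ \longrightarrow\ M>1.$$
*The following hold for large $n$ and any logging times.*

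*(a) Fix $Q\ge L$ and $M'>M$. If $N\ge(M')^n$, then with probability tending to one, every $W$ with $\|W\|\le Q$ and zero empirical warning loss has $\operatorname{err}(W)\le e^{-cn}$.*

*(b) Fix $1<M'<M$. There are a constant $Q$ and a matrix $W$ with $\|W\|\le Q$ such that*
$$\sigma\{G_W>0\}\le(M')^{-n},\qquad \operatorname{err}(W)\ge1-e^{-cn}.$$
*This predictor raises no logged warning with probability at least $1-N(M')^{-n}$. Every class containing it has $\nu\le2(M')^{-n}$.*

*(c) Suppose $M>e^{mT}$. Run KM's Algorithm 1 on the class $\|W\|_F\le L\sqrt n$, with any onset in $[0,a]$. If $N\le e^{cn}$, then with probability at least $1-e^{-cn}$ it attains zero slack and returns $\widehat W$ with $\operatorname{err}(\widehat W)\ge1-3/n$.*

Parts (a) and (b) identify the exponent $\log M$ for guarantees that hold over all zero-loss predictors in bounded classes. The radius $Q$ in (b) depends on $M'$.

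Part (c) concerns the algorithm's actual output, on a class that contains the true drift. It is consistent with KM's soundness theorem, because coverage is exponentially small. Yet $n$ episodes determine $A$ almost surely by linear algebra, and $W=A$ has zero risk by (3). On these plants, minimum-norm warning fitting is exponentially less efficient than identification. Appendix D proves all three parts.

**Unrestricted feedback.** Theorems 2 and 3 restrict the learner or its guarantee. Under dimension-free regularity and complete logs, some such restriction is unavoidable.

**Theorem 4** (Imitation without coverage). *Suppose $f_\star,g,u_E,\nabla V$ are $L$-Lipschitz on $\overline\Omega$, $\|g\|\le L$, and $f_\star,u_E,V,\nabla V$ vanish at zero. Suppose $R>e^{(L+L^2)T}$, the expert obeys the caps, and $q_E\le-m$ along every expert trajectory from the sphere.*

*There are $k,C_*,c>0$, depending only on $L,R,T,m,\lambda$, with the following property. From $N\ge C_*n^k/\delta$ complete episodes, a learner that knows these constants returns an $L$-Lipschitz static feedback obeying the caps. With probability at least $1-\delta$, its risk (1) for the certificate $V$ is at most $2e^{-cn}$.*

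No parametric model or incremental stability is assumed. The learner stays close to the expert's trajectories, which the QP does not attempt to do. The proof is in Appendix E.

## 5 EXAMPLES

These examples evaluate the asymptotic formulas and involve no simulation.

**The value of a margin.** Take $a_0=0$, $a=m/3$ and $\Lambda=4m/\pi$, so that $\gamma/\Lambda=\pi/12$. At coverage $2^{-n/2}$ we have $\varphi=\pi/4$ and $\Lambda\varphi=m$. Inverse coverage grows like $1.414^n$. The optimal budget grows like $(2/\sqrt3)^n\approx1.155^n$. The transition occurs at coverage $\cos^n(\pi/12)\approx0.966^n$.

**Independent inverted pendula.** Let $A$ consist of $n/2$ blocks $\beta\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with both coordinates actuated. Each block is the linearization of an undamped inverted pendulum. Then $\|e^{tA}\|_F^2/n=\cosh(2\beta t)$, and the threshold is $\cosh(2\beta T)^{n/2}$. For $\beta=2$ and $T=1$, this is a factor of about $27$ per pendulum. Theorem 3(c) applies whenever $m\le1.6$.

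## 6 DISCUSSION

With spherical resets and bounded sensitivity, a training margin changes the exponent of the coverage cost and can remove that cost entirely. It does not prevent exponential cost on unstable linear plants.

The results concern exact records and a fixed horizon. The constants $\Lambda$, $\Lambda'$ and $k$ can grow exponentially with $T$, and Theorem 4 makes no claim about computation. Theorem 2 uses a finite predictor class, and high-gain feedback outside that class stabilizes both plants.

We do not determine whether affine classes admit a better worst-case exponent than (6). We also do not determine the exact exponent of the minimum-norm learner in Theorem 3(c).

## A PRELIMINARIES

**Spherical isoperimetry.** Let $\operatorname{cap}(\varphi)$ be the measure of a cap of angular radius $\varphi$, with value one for $\varphi\ge\pi$. Lévy's inequality states that if a closed set has measure at least $\operatorname{cap}(\varphi)>0$, then its closed $v$-neighborhood has measure at least $\operatorname{cap}(\varphi+v)$ (Ledoux, 2001). For a $\Lambda$-Lipschitz function $G$ and $v\ge0$, it gives
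$$\sigma\{G\ge s\}\ge\operatorname{cap}(\varphi)\ \Longrightarrow\ \sigma\{G\ge s-\Lambda v\}\ge\operatorname{cap}(\varphi+v).\tag{9}$$
We also use its standard consequence, with $c_0>0$ universal:
$$\sigma\{|G-\mathbb EG|>s\}\le2e^{-c_0ns^2/\Lambda^2}.\tag{10}$$

**Lemma 1** (Cap measures). *For $0\le\varphi\le\pi/2$ and $v\ge0$,*
$$\frac{\sin^{n-1}\varphi}{4n}\le\operatorname{cap}(\varphi)\le\frac{\sin^{n-1}\varphi}{2},\qquad 1-\operatorname{cap}(\pi/2+v)\le e^{-(n-1)v^2/2}.$$

*Proof.* Put $\ell=(n-1)/2$ and $y=\sin^2\varphi$. One minus the square of a coordinate has the $\mathrm{Beta}(\ell,1/2)$ law. Hence
$$2\operatorname{cap}(\varphi)=\frac{y^\ell}{\mathrm B(\ell,1/2)}\int_0^1s^{\ell-1}(1-ys)^{-1/2}\,ds.$$
The integral lies between $1/\ell$ and $\mathrm B(\ell,1/2)\le\pi$, which proves the first pair of bounds. For $v\le\pi/2$, the last bound follows from $1-\operatorname{cap}(\pi/2+v)=\operatorname{cap}(\pi/2-v)$ and $\cos v\le e^{-v^2/2}$. For larger $v$ its left side is zero. ∎

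**Lemma 2** (Radial feedback). *Let $g=I$, $V=r^2/2$, $C_j=C_0$, $U_j=C_0R$ and $\rho>nC_0^2/m^2$. Suppose $\ell(x):=x^\top F(x)/r^2+\mu\le C_0$ on $\Omega\setminus\{0\}$, where $\mu=m+\lambda/2$. Then*
$$u_h(x)=-\frac{\rho}{1+\rho}[\ell(x)]_+\,x,\qquad \frac{R_h(x)}{r^2}\ge\min\Big\{\frac{x^\top f_\star(x)}{r^2}+\frac\lambda2,\ d_h(x)-m\Big\}.\tag{11}$$

*Proof.* With $v=u/r$, the decrease constraint is $\ell+z^\top v\le\zeta$. Without caps, the minimizer has $v=-\frac\rho{1+\rho}[\ell]_+z$. This point satisfies the caps, so it solves (2). Consequently $R_h/r^2\ge x^\top f_\star/r^2+\lambda/2-[\ell]_+$. The cases $\ell\le0$ and $\ell>0$ give the two terms of the minimum. ∎

Both constructions below use this design. We take $C_0$ large enough to bound $\ell$ over the class and also $\|u_E\|/r$.

## B PROOF OF THEOREM 1

Put $b'=(b+\theta)/2$. Call $h$ *bad* if $\sigma\{G'_h>b'\}>1/2$.

**Candidates that are not bad.** Apply (9) to $-G'_h$ with $\varphi=\pi/2$ and $v=(\theta-b)/(2\Lambda')$. It gives $\sigma\{G'_h\le\theta\}\ge\operatorname{cap}(\pi/2+v)$. By (3) and Lemma 1, the candidate satisfies (5).

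**Bad candidates.** Since $\psi_{\rm hi}(b')=1/4$, a bad candidate has $\mathbb E\psi_{\rm hi}(G'_h)\ge1/8$. Coverage and Lemma 1 give
$$\sigma\{G_h\ge a\}\ge L_h\ge\frac\nu8\ge\operatorname{cap}\big(\arcsin((\nu/4)^{1/(n-1)})\big).$$
Applying (9) with $v=(\gamma-\kappa)/\Lambda$ yields
$$\sigma\{G_h\ge a_0+\kappa\}\ge\operatorname{cap}(\omega_\kappa).\tag{12}$$

**Union bound.** Take a cover realizing $\mathcal N(\kappa)$. Before sampling, choose a bad representative from every set that contains a bad candidate. If some bad candidate fits, its representative has $G(\xi_i)<a_0+\kappa$ for all $i$. By (12), this occurs with probability at most
$$\mathcal N(\kappa)\big(1-\operatorname{cap}(\omega_\kappa)\big)^N.$$
Lemma 1 bounds this by $\delta$ under either condition in (4). ∎

## C PROOF OF THEOREM 2

**The radial profile.** Choose $\omega''\in(\omega,\omega')$ and consider
$$\vartheta\mapsto\min\{m+\gamma,\ \Lambda[\omega''-\vartheta]_+\}.$$
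This function equals $m+\gamma$ near zero, because $\Lambda\omega''>\Lambda\varphi+\gamma\ge m+\gamma$. It exceeds $\gamma$ at $\varphi$ and vanishes beyond $\omega''$.

Mollifying at a small fixed scale gives a smooth, nonincreasing, $\Lambda$-Lipschitz function $B:[0,\pi]\to[0,m+\gamma]$ such that

- $B=m+\gamma$ near zero;
- $B=0$ on $[\omega',\pi]$;
- $B(\varphi')>\gamma$ for some $\varphi'\in(\varphi,\omega')$.

For $w\in\{-1,1\}$, define $B_w(z)=B(\arccos(wz_1))$. These are smooth functions of $z_1$ with disjoint supports.

**The tangential drift.** Choose $s<1$ such that $B(\arccos y_1)=m+\gamma$ for all $y_1$ near $s$. Take a smooth embedded arc $\Gamma$ in the open unit disc of $\mathbb R^2$, parametrized on $[0,T]$ with nonzero velocity. Let it start at zero and pass through $(s,0)$ and $(-s,0)$. Extend its velocity to a smooth vector field $Y$ with compact support in the open disc.

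Write $z=(y,z_\perp)\in\mathbb R^2\times\mathbb R^{n-2}$ and set
$$X(z)=\Big(Y(y),\ -\frac{y^\top Y(y)}{1-\|y\|^2}\,z_\perp\Big),$$
with $X=0$ outside the support of $Y$. On the sphere, $z^\top X(z)=0$. The field and its first two derivatives have bounds independent of $n$.

**Plants and predictors.** Let $r_0=\frac12e^{-(\mu+m+\gamma)T}$ and $R=1/r_0$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to zero for $r\le r_0/2$ and to one for $r\ge r_0$. Define
$$f_w(x)=\chi(r)\,r\,[X(z)+B_w(z)z],\qquad u_{E,w}(x)=-f_w(x)-\mu x,\qquad F_w(x)=f_w(x)-a_0x.$$
The predictor class is $\{F_1,F_{-1}\}$, and the QP is that of Lemma 2.

Both experts give $F_E=-\mu x$, so $q_E=-m$. Under either candidate, (11) gives $|\dot r|\le(\mu+m+\gamma)r$. All trajectories therefore remain in $r_0<r<R$, where $\chi=1$. Assumption 1 follows.

Expert directions are constant. Deployed directions solve $\dot z=X(z)$ under either candidate, so their first two coordinates solve $\dot y=Y(y)$.

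**Sensitivity and coverage.** Fix plant $w$. The candidate $(V,F_w)$ has warning $a_0$ at every nonzero state. It is a comparator, and it has zero risk by (3). Its deployed score is zero, so it satisfies the coverage inequality.

On the visited states, the other candidate has warning
$$s_h=[a_0+B_w(z)-B_{-w}(z)]_+ .$$
The difference $B_w-B_{-w}$ is a function of the polar angle with slope at most $\Lambda$, since the supports are disjoint. Hence $G_h$ is $\Lambda$-Lipschitz. Grönwall's inequality for $\dot y=Y(y)$ gives a constant $\Lambda'$ independent of $n$.

On the cap of radius $\varphi'$ about $we_1$, the warning is at least $a_0+B(\varphi')>a$. By Lemma 1, for large $n$,
$$L_h\ge\psi_{\rm lo}\big(a_0+B(\varphi')\big)\frac{\sin^{n-1}\varphi'}{4n}\ge\sin^n\varphi .$$
Since $\psi_{\rm hi}\le1$, Assumption 2 holds with $\nu=\sin^n\varphi$.

**Failure of the wrong candidate.** There is a fixed $\eta>0$ such that every solution of $\dot y=Y(y)$ with $\|y(0)\|\le\eta$ passes through both plateaus $\{B_{\pm1}=m+\gamma\}$ by time $T$. This follows from continuous dependence on the initial point. By (10), a reset has $\|y(0)\|\le\eta$ with probability at least $1-e^{-cn}$.

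On the plateau of $B_w$, we have $x^\top f_w/r^2=m+\gamma>0$ and $d_h=a_0+m+\gamma>m$. Inequality (11) gives $R_h>0$. The wrong candidate thus has risk at least $1-e^{-cn}$.

**Indistinguishability.** Use the same resets and learner randomness on both plants. If all resets avoid the two caps of radius $\omega'$ about $\pm e_1$, then all states, actions and derivatives coincide. By Lemma 1, this event has probability at least $1-N\sin^{n-1}\omega'$.

On this event the learner returns the same candidate on both plants, and it is wrong on one of them. The two probabilities of a wrong output sum to at least $1-N\sin^{n-1}\omega'$. This proves (7). ∎

## D PROOF OF THEOREM 3

Write $\tau=n^{-1}\operatorname{tr}$, $E_t=e^{tA}$ and $\Sigma_t=E_tE_t^\top/\tau(E_tE_t^\top)$. The singular values of $E_t$ lie in $[e^{-LT},e^{LT}]$, so $\|\Sigma_t^{-1}\|\le e^{4LT}$.

The feedback (11) is radial and points inward. Hence $r\le e^{LT}$, and the deployed direction is
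$$z_t=\frac{E_t\xi}{\|E_t\xi\|}$$
for every $W$. With $D=A-W$, the warning is $[z^\top Dz]_+$. Expert directions are constant, so $G_W(\xi)=[\xi^\top D\xi]_+$.

We use two formulas. First, $J(t):=\log(\|E_t\|_F/\sqrt n)$ satisfies $J(0)=0$ and
$$J'(t)=\tau(A\Sigma_t).\tag{13}$$
Second, $z_t$ is the direction of a centered Gaussian vector with covariance $\Sigma_t$. Its density with respect to $\sigma$ is $(\det\Sigma_t)^{-1/2}(z^\top\Sigma_t^{-1}z)^{-n/2}$ (Tyler, 1987). Since $\det E_t=1$, this equals
$$p_t(z)=e^{nJ(t)}\,(z^\top\Sigma_t^{-1}z)^{-n/2}.\tag{14}$$

**Lemma 3** (Deployed quadratic forms). *Fix $\eta,Q'>0$. For large $n$, uniformly over matrices with $\|D\|\le Q'$,*
$$\sigma\Big\{\sup_{t\le T}|z_t^\top Dz_t-\tau(D\Sigma_t)|>\eta\Big\}\le e^{-cn}.$$

*Proof.* The functions $\xi^\top E_t^\top DE_t\xi$ and $\|E_t\xi\|^2$ are bounded and Lipschitz, with constants independent of $n$. Their means are $\tau(DE_tE_t^\top)$ and $\tau(E_tE_t^\top)$. The second function is at least $e^{-2LT}$. Applying (10) to both proves the claim at a fixed time.

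Both $z_t^\top Dz_t$ and $\tau(D\Sigma_t)$ are Lipschitz in $t$, uniformly in $\xi$ and $n$. A union bound over a fixed finite time grid completes the proof. ∎

**Part (a).** Call $D$, with $\|D\|\le2Q$, *exposed* if $\tau(D\Sigma_t)\ge b$ for some $t\le T$. If $D$ is not exposed, Lemma 3 keeps the deployed warning at most $3m/4$ outside probability $e^{-cn}$. By (3), its risk is at most $e^{-cn}$.

Choose $\eta\in(0,1)$ with $M/\sqrt{1-\eta}<M'$. For $D$ exposed at time $t$, let
$$Z_D=\{z:\ z^\top Dz>(a+b)/2,\ \ z^\top\Sigma_t^{-1}z\ge1-\eta\}.$$
Apply Lemma 3 to $D$ and to $\Sigma_t^{-1}$, noting that $\tau(\Sigma_t^{-1}\Sigma_t)=1$. For large $n$, it gives $\mathbb P\{z_t\in Z_D\}\ge1/2$. On $Z_D$, the density (14) is at most $M_n^n(1-\eta)^{-n/2}$. Therefore
$$\sigma(Z_D)\ge\tfrac12M_n^{-n}(1-\eta)^{n/2},$$
and $N\sigma(Z_D)\ge e^{cn}$.

Cover the exposed matrices by $e^{O(n^2)}$ sets of operator-norm diameter at most $(b-a)/2$, and choose an exposed representative in each. Outside probability $\exp(O(n^2)-e^{cn})$, every representative's set $Z_D$ contains a reset. On that event, every exposed matrix has $\xi_i^\top D\xi_i>a$ for some $i$, so its empirical loss is positive.

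**Part (b).** Let $t_*$ maximize $J$ on $[0,T]$, and put $\Sigma=\Sigma_{t_*}$. For large $n$, $J(t_*)=\log M_n>0$, so $t_*>0$. Thus $\tau(A\Sigma)=J'(t_*)\ge0$.

Choose $\eta>0$ with $\sqrt{1+\eta}<M/M'$, and set
$$D=\frac{2m}{\eta}\big((1+\eta)I-\Sigma^{-1}\big),\qquad W=A-D.$$
Then $\|W\|\le Q:=L+(2m/\eta)(1+\eta+e^{4LT})$.

A positive logged warning requires $\xi^\top\Sigma^{-1}\xi<1+\eta$. On this set $p_{t_*}>M_n^n(1+\eta)^{-n/2}$. Since $p_{t_*}$ integrates to one,
$$\sigma\{G_W>0\}\le(1+\eta)^{n/2}M_n^{-n}\le(M')^{-n}.$$

On the other hand, $\tau(D\Sigma)=2m$. By Lemma 3, outside probability $e^{-cn}$ we have both $z_{t_*}^\top Dz_{t_*}>m$ and $z_{t_*}^\top Az_{t_*}>-\lambda/2$. Inequality (11) then gives a violation.

Finally, (3) implies that this candidate $h$ has $\mathbb E\psi_{\rm hi}(G'_h)\ge\operatorname{err}(W)\ge1/2$. Its source loss is at most $(M')^{-n}$, which gives the bound on $\nu$.

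**Part (c).** Choose $\eta\in(0,L]$ such that
$$(1+2e^{4LT})\eta<\frac{\log M}{T}-m.$$
The function $\xi^\top A\xi$ is $2L$-Lipschitz and has mean zero. By (10), for small enough $c$ and $N\le e^{cn}$, all resets satisfy $\xi_i^\top A\xi_i\le\eta$ with probability at least $1-e^{-cn}$.

On this event, $W=\eta I$ belongs to the class and raises no logged warning. The optimal slack is zero, and the minimum-norm rule gives $\|\widehat W\|_F\le\eta\sqrt n$. Condition on such a batch and draw a fresh $\xi$.

By the mean value theorem, some $t\le T$ has $J'(t)\ge(\log M_n)/T$. Let $P$ be the symmetric part of $E_t^\top\widehat WE_t$. Then $\|P\|_F\le e^{2LT}\eta\sqrt n$. The moments of the uniform law give
$$|\mathbb E\,\xi^\top P\xi|\le e^{2LT}\eta,\qquad \operatorname{Var}(\xi^\top P\xi)=\frac{2(\|P\|_F^2-n\tau(P)^2)}{n(n+2)}\le\frac{2e^{4LT}\eta^2}{n}.$$
Chebyshev's inequality and $\|E_t\xi\|^2\ge e^{-2LT}$ imply that $z_t^\top\widehat Wz_t\le2e^{4LT}\eta$ outside probability $2/n$.

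Lemma 3 and (13) give $z_t^\top Az_t\ge(\log M_n)/T-\eta$ outside probability $e^{-cn}$. For large $n$, these two bounds imply $d_h>m$ and $z_t^\top Az_t>0$. By (11), the risk is at least $1-3/n$. ∎

## E PROOF OF THEOREM 4

In this appendix, $C$ denotes constants that depend only on $L,R,T,m,\lambda$.

Let $\mathcal U$ be the set of $L$-Lipschitz feedbacks on $\overline\Omega$ that obey the caps. It is compact in supremum norm and contains $u_E$. Every $u\in\mathcal U$ gives a $C$-Lipschitz closed-loop field with $\|\dot x\|\le(L+L^2)\|x\|$. Its trajectories remain in $r_0\le r\le1/r_0<R$, where $r_0=e^{-(L+L^2)T}$.

**Learning the trajectory map.** Let $X(\xi)$ and $U(\xi)$ be the expert's state and input paths. The map $Z=(X,U)$ takes values in a Hilbert space of square-integrable paths on $[0,T]$. It is bounded by $C$ and is $C$-Lipschitz.

Let $Z_j$ be its component in spherical harmonics of degree $j$. The corresponding Laplacian eigenvalue is $j(j+n-2)\ge j(n-1)$. Each finite-dimensional orthogonal projection of $Z$ has an almost-everywhere derivative with operator norm at most $C$ and rank at most $n-1$. Its squared Hilbert–Schmidt norm is thus at most $(n-1)C^2$. Passing to the limit over projections gives
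$$\sum_{j\ge1}j(n-1)\|Z_j\|^2\le(n-1)C^2,\qquad\text{and hence}\qquad\sum_{j>k}\|Z_j\|^2\le\frac{C^2}{k}.$$
Norms of trajectory maps are taken in $L^2(\sigma\times dt)$.

Let $Y_1,\dots,Y_d$ be an orthonormal basis for polynomials of degree at most $k$ on the sphere, so that $d\le(n+1)^k$. Define
$$\widehat Z=\sum_{l=1}^dY_l\cdot\frac1N\sum_{i=1}^NY_l(\xi_i)Z(\xi_i).$$
The estimated coefficients are unbiased, and each has variance at most $C^2/N$. Thus
$$\mathbb E\Big\|\widehat Z-\sum_{j\le k}Z_j\Big\|^2\le\frac{C^2d}{N}.$$

Fix a constant $\eta\in(0,1)$, to be chosen below. Take $k\ge2C^2/\eta^2$ and $N\ge2C^2d/(\eta^2\delta)$. Markov's inequality gives $\|\widehat Z-Z\|\le\eta$ with probability at least $1-\delta$. We work on this event.

**Fitting a feedback.** Write $\widehat Z=(\widehat X,\widehat U)$, and project $\widehat X$ pointwise onto $\overline\Omega$. This does not increase its error. Choose $\widehat u\in\mathcal U$ to minimize $\|\widehat u(\widehat X)-\widehat U\|$. Comparison with $u_E$ bounds the minimum by $(L+1)\eta$. The triangle inequality then gives
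$$\|\widehat u(X)-U\|\le2(L+1)\eta.$$

The action error $\Delta(\xi,t)=\|\widehat u(x_t^E(\xi))-u_E(x_t^E(\xi))\|$ is $C$-Lipschitz in both arguments. Its $L^2[0,T]$ norm is a $C$-Lipschitz function of $\xi$ with mean at most $C\eta$. By (10), this norm is at most $C\eta$, after enlarging $C$, outside probability $2e^{-n\eta^2/C}$.

A nonnegative $C$-Lipschitz function on $[0,T]$ with maximum $v$ is at least $v/2$ on an interval of length $\min\{T/2,v/(2C)\}$. Outside the same exceptional set, it follows that $\sup_t\Delta(\xi,t)\le C\eta^{2/3}$.

**Certificate decrease.** For such a reset, Grönwall's inequality keeps the learned trajectory within $C\eta^{2/3}$ of the expert's on $[0,T]$.

The learned residual $\nabla V^\top(f_\star+g\widehat u)+\lambda V$ is $C$-Lipschitz. At an expert state, it differs from the expert's residual by at most $C\eta^{2/3}$. The expert's residual is at most $-mr_0^2$. Along the learned trajectory, the residual is therefore at most
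$$-mr_0^2+C\eta^{2/3}.$$
Choosing $\eta$ small enough makes this negative. This choice depends only on $L,R,T,m,\lambda$, and it fixes $k$, $C_*$ and $c$. ∎
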